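\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,enumitem,natbib,hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\CS}{\mathrm{CS}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\hf}{\widehat{f}}
\newcommand{\hu}{\widehat{u}}
\newcommand{\tg}{\widetilde{g}}
\newcommand{\tO}{\widetilde{O}}
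\renewcommand{\epsilon}{\varepsilon}

\title{\textbf{Near-Optimal Sample Complexity for\\ Replicable Submodular Maximization in Polynomial Time}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study replicable algorithms for maximizing a submodular function that is estimated from $N$ samples, under a matroid constraint of rank $k$. Two runs on independent data should return the same set with probability $1-\rho$. For additive error $\alpha$, existing techniques achieve this with $\tO(k^2/\rho^2\alpha^2)$ samples in exponential time, and lose one or two factors of $k$ in polynomial time. We give a polynomial-time algorithm that needs $\tO(k^2/\rho^2\alpha^2)$ samples for any estimator with sub-Gaussian errors of order $1/\sqrt N$. Its approximation ratio is $1-1/e-\eta$ for monotone objectives and $1/e-\eta$ in general. For averages of monotone functions it needs only $\tO(k^2/\rho^2\alpha)$ samples. For fixed $\eta$, we prove that both bounds are optimal up to logarithmic factors. The algorithm builds on an observation of \citet{klt} from private nonsmooth optimization: a smoothed gradient estimated from many function evaluations is much less sensitive to the data than its worst case suggests. We combine this with a polynomial-time correlated sampler for product distributions.
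\end{abstract}

\section{Introduction}

We consider the problem of choosing a good subset of a ground set $V$ of size $n$,
\[
\OPT:=\max_{S\in\mathcal I}f(S),
\]
where $f:2^V\to[0,1]$ is submodular and $(V,\mathcal I)$ is a matroid of rank $k$. The algorithm sees only an estimate $\hf$, computed from independent samples $\xi_1,\dots,\xi_N$. Two typical cases are
\begin{align*}
\hf(S)&=\tfrac1N\textstyle\sum_{i=1}^Nf(S;\xi_i), &&\text{(average)}\\
\hf(S)&=f(S;\xi_1,\dots,\xi_N), &&\text{(general statistic)}
\end{align*}
with $f=\E\hf$. Coverage and exemplar-based clustering are averages. Empirical entropies are not, and neither is the fraction of sampled clients that a set of capacitated facilities can serve. When $f$ is known and monotone, the best ratio attainable with polynomially many evaluations is $1-1/e$ \citep{nw,ccpv}.

In tasks such as feature selection, the chosen set is itself the finding, and one would like a second study to arrive at the same set. \citet{ilps} formalized this requirement. An algorithm is \emph{$\rho$-replicable} if two runs with independent data and a common random seed agree with probability $1-\rho$. The usual greedy algorithm is not replicable, since a single near-tie can change all of its later choices.

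The statistical cost of replicability is much better understood than its computational cost. \citet{bun} showed that a differentially private algorithm can be made replicable with a roughly quadratic increase in samples, and that under cryptographic assumptions no such conversion is efficient in general. Their learner for finite classes, applied to $\mathcal I$, maximizes an average up to additive error $\alpha$ using
\begin{equation}\label{eq:previous}
N=\tO\left(\frac{k^2}{\rho^2\alpha^2}\right)
\end{equation}
samples and $n^{O(k)}$ time. In polynomial time, one can make each greedy step replicable separately, with accuracy $\alpha/k$ and disagreement probability $\rho/k$. This takes $\tO(k^4/\rho^2\alpha^2)$ samples. For averages of monotone functions, the small variance of marginal gains saves one factor of $k$. A gap of this kind is already present in mean estimation, where \citet{hikly} related efficient sample-optimal algorithms to efficient isoperimetric tilings and left their existence open.

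We know of no earlier work devoted to replicable submodular maximization, so these generic bounds are our baseline. The closest literature concerns privacy. There, efficient algorithms have error nearly linear in $k$ for averages \citep{glmrt,cnz}, while published bounds for general statistics are $\sqrt k$ times larger \citep{mbkk,zm}. Work on noisy value oracles \citep{horel,hassidim} controls the value of the output but not its identity. We ask whether \eqref{eq:previous} can be attained in polynomial time, and whether it is the right bound.

\subsection{Our contributions}

We answer both questions; see Table~\ref{tab:results}. Throughout, $\kappa=1-1/e$ if $f$ is monotone and $\kappa=1/e$ otherwise. The goal is a set of expected value at least $(\kappa-\eta)\OPT-\alpha$, for an arbitrarily small constant $\eta$.

\begin{enumerate}[leftmargin=*]
\item \textbf{Polynomial-time algorithm (Theorem~\ref{thm:main}):}
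We give a $\rho$-replicable algorithm that tolerates sub-Gaussian estimation errors of size $\widetilde\Theta(\rho\alpha/k)$. The errors may be biased and arbitrarily correlated across sets. When they have size $O(1/\sqrt N)$, the sample complexity is \eqref{eq:previous}.

\item \textbf{Improved rate for averages (Theorem~\ref{thm:avg}):}
For averages of monotone functions, the same algorithm needs only $\tO(k^2/\rho^2\alpha)$ samples.

\item \textbf{Matching lower bounds (Theorem~\ref{thm:lower}):}
Both results are optimal in $k$, $\rho$ and $\alpha$ up to logarithms. This holds even for ratio $1/4$, a cardinality constraint and unlimited computation.
\end{enumerate}

The algorithm needs a sampling primitive for which we know no earlier efficient construction.

\begin{itemize}[leftmargin=*]
\item \textbf{Additional contribution: correlated sampling from product distributions (Proposition~\ref{prop:cs}).}
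We sample from a product distribution in polynomial time, in such a way that two nearby inputs give different outputs with probability of the order of the $\ell_2$ norm of their coordinatewise Hellinger distances. Treating each coordinate separately would give the $\ell_1$ norm.
\end{itemize}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Sample complexity} & time & errors of size $1/\sqrt N$ & monotone averages\\ \hline\hline
\citet{bun} & $n^{O(k)}$ & -- & $k^2/\rho^2\alpha^2$\\ \hline
Step-by-step replicable greedy & polynomial & $k^4/\rho^2\alpha^2$ & $k^3/\rho^2\alpha^2$\\ \hline
Theorems~\ref{thm:main} and~\ref{thm:avg} & polynomial & $k^2/\rho^2\alpha^2$ & $k^2/\rho^2\alpha$\\ \hline
Theorem~\ref{thm:lower} (lower bound) & any & $k^2/\rho^2\alpha^2$ & $k^2/\rho^2\alpha$\\ \hline
\end{tabular}
\caption{Bounds for constant $\eta$, with logarithms omitted. The first row has approximation ratio $1$.}
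\label{tab:results}
\end{table}

\subsection{Our techniques}

\citet{klt} study private optimization of nonsmooth nonconvex losses. They estimate the gradient of a randomized smoothing from $m$ function differences, and observe that for large $m$ the estimator inherits the low sensitivity of the smoothed gradient, although its worst-case sensitivity remains large. Extra oracle calls therefore reduce the amount of data needed.

We apply this idea on the Boolean cube. For a set function $h$ and $y\in[0,1]^V$, consider
\begin{equation}\label{eq:estimator}
\tg_h(y,a)=\frac1m\sum_{i=1}^m\big(h(R_i+a)-h(R_i)\big),
\end{equation}
where each $R_i$ contains each element $b$ independently with probability $y_b$. Suppose the values of $h$ are perturbed by about $\sigma$. For $m=1$, a block of $k$ coordinates of $\tg_h$ can move by $\sigma\sqrt k$ in Euclidean norm. For $m\ge k$ it moves by only $O(\sigma)$, provided $y$ is bounded away from $0$ and $1$ on that block. This follows from Bessel's inequality, and is related to the stability of bagging \citep{sbw}.

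Two difficulties remain. First, the bound covers elements that have already been chosen, whereas a greedy algorithm must compare elements that have not. We therefore choose elements in independent batches whose sampling probabilities grow slowly. The candidates of one round are then dominated in distribution by the elements sampled in the previous round, and the bound transfers to them.

Second, a Euclidean bound is wasted if each coordinate is rounded separately. We postpone all rounding and carry a large weighted population of partial samples up a binary tree. The population is thinned at every node in a way that barely increases its sensitivity, and a single discrete choice is made at the root. For general estimators, the sensitivity bound and the sampler each save a factor of $k$ in the sample complexity.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
We write $u^+=\max\{u,0\}$, $S+a=S\cup\{a\}$ and $S-a=S\setminus\{a\}$. For distributions on a finite set, $H(p,p')=\|\sqrt p-\sqrt{p'}\|_2$. For numbers in $[0,1]$, $H$ refers to the corresponding Bernoulli laws. The symbols $\tO$ and $\widetilde\Theta$ hide powers of $1/\eta$ and of $\log(2n/\alpha\rho)$. Running times count real operations and oracle calls at unit cost. A seed consists of polynomially many independent uniform variables on $[0,1]$.

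\paragraph{Submodular maximization.}
A function $f$ is submodular if $f(S+a)-f(S)\ge f(S'+a)-f(S')$ whenever $S\subseteq S'$ and $a\notin S'$. The matroid is given by an independence oracle. We assume that $k\ge1$ and that loops have been removed. Our general result uses the following assumption.

\begin{assumption}\label{assm}
The function $f:2^V\to[0,1]$ is submodular, and $\hf$ is a random set function such that $\E\exp\big((\hf(S)-f(S))^2/\sigma^2\big)\le2$ for every $S\subseteq V$.
\end{assumption}

The assumption implies $\E(\hf(S)-f(S))^2\le\sigma^2$, and it does not require $\hf$ to be submodular. If $f=\E\hf$ and replacing one sample changes each $\hf(S)$ by $O(1/N)$, McDiarmid's inequality gives $\sigma=O(1/\sqrt N)$.

\paragraph{Multilinear smoothing.}
Let $R(y)$ contain each $a\in V$ independently with probability $y_a$, and let $F(y)=\E f(R(y))$. The mean of \eqref{eq:estimator} is $g_h(y,a)=\E[h(R(y)+a)-h(R(y))]$. We abbreviate $g=g_f$.

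\begin{fact}[\citealp{ccpv,vondrak,bfns}]\label{fact:multi}
Let $f$ be nonnegative and submodular.
\begin{enumerate}[label=(\roman*)]
\item $g(y,a)=(1-y_a)\partial_aF(y)$, and $\partial_aF$ is nonincreasing in $y$. Hence so is $g(y,a)^+$.
\item If a random set $X$ is independent of $R(y)$, then $\E f(R(y)\cup X)\le F(y)+\sum_a\Pr[a\in X]\,g(y,a)$.
\item $\E f(R(y)\cup O)\ge(1-\|y\|_\infty)f(O)$ for every $O\subseteq V$.
\item Given $x$ in the matroid polytope, randomized pipage rounding returns $S\in\mathcal I$ with $\E f(S)\ge F(x)$. It takes polynomial time and does not query $f$.
\end{enumerate}
\end{fact}

\paragraph{Replicability.}
Let $\ALG(h;\omega)$ be the output of an algorithm with value oracle $h$ and seed $\omega$.

\begin{definition}[\citealp{ilps}]
$\ALG$ is $\rho$-replicable if $\Pr[\ALG(\hf;\omega)\ne\ALG(\hf';\omega)]\le\rho$, where $\hf'$ has the same law as $\hf$, and $\hf,\hf',\omega$ are independent.
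\end{definition}

\begin{fact}[Correlated sampling; \citealp{kt,angel}]\label{fact:cs}
Let $E_1,\dots,E_M$ be independent standard exponential variables. For a distribution $\pi$ on $[M]$, let $I(\pi)=\arg\min_iE_i/\pi(i)$. Then $I(\pi)\sim\pi$ and $\Pr[I(\pi)\ne I(\pi')]\le\|\pi-\pi'\|_1$.
\end{fact}

\subsection{Base algorithm: continuous greedy with product rounds}

Algorithm~\ref{alg:main} is a form of measured continuous greedy \citep{fns} with decreasing thresholds \citep{bv}. Its slowly increasing sampling probabilities follow the set cover algorithms of \citet{ddlm}, and its weights resemble the power mechanism of \citet{emmz}. Algorithms for matroid constraints with polylogarithmically many rounds are known \citep{brs,cq,env}. We additionally need every data-dependent decision to be a draw from a product distribution that varies smoothly with the estimates.

Fix $\alpha,\rho\in(0,1)$ and $\eta\in(0,1/10]$. We assume $\rho\le\eta/6$, since decreasing $\rho$ to this value costs only powers of $1/\eta$. Set
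\begin{gather*}
\gamma=\frac\eta6,\qquad T=\Big\lceil\frac1\gamma\Big\rceil,\qquad\lambda=\frac1T,\qquad c=\frac{\alpha}{7k},\qquad J=\Big\lceil\frac\Lambda\gamma\ln\frac4c\Big\rceil,\\
\beta=\frac{\alpha\rho}{(100nTJ)^2},\qquad m=\Big\lceil\frac{2\Lambda^2}{\gamma^2c^2}\ln\frac2\beta\Big\rceil,
\end{gather*}
where $\Lambda$ is the least positive integer for which $e^{-\gamma\Lambda}\le\beta$. Since $1/\beta$ grows only quadratically in $\Lambda$, we have $\Lambda,J=\tO(1)$. Also $J\ge\Lambda\ge\ln(1/\beta)\ge3$ and $m\ge k$. Define
\[
\tau_j=4e^{-\gamma(j-1)/\Lambda},\qquad
w_j(u)=\min\Big\{\frac12,\Big(\frac{u^++c}{\tau_j}\Big)^{\Lambda}\Big\},\qquad
v(u)=\sin^2\Big(\frac\pi2\min\Big\{\frac{u^+}c,1\Big\}\Big).
\]
Note that $\tau_{J+1}\le c$. For $Q\subseteq V$, the vector $y\oplus Q$ is obtained from $y$ by replacing $y_a$ with $y_a+\lambda(1-y_a)$ for each $a\in Q$.

\begin{algorithm}[t]
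\caption{Continuous greedy with product rounds}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} Value oracle $h$; a routine \textsc{Sample} that draws a set with independent memberships of given probabilities. Each estimate and each call uses a fresh part of the seed.
\State $x\gets0$, $y\gets0$
\For{phases $t=1,\dots,T$}
\State $B\gets\emptyset$
\For{rounds $j=1,\dots,J$}
\State $q(a)\gets w_j(\tg_h(y,a))$ for $a\notin\spn(B)$, and $q(a)\gets0$ otherwise
\State $Q\gets\textsc{Sample}(q)$ \Comment{proposal call}
\State Scan $Q$ in a fixed order of $V$, adding each element to $B$ if $B$ stays independent
\State Let $A$ be the set of added elements, and $p(a)\gets v\big(\tg_h(y\oplus(Q-a),a)\big)$ for $a\in A$
\State $K\gets\textsc{Sample}(p)$, a subset of $A$ \Comment{filter call}
\State $y\gets y\oplus Q$, $x\gets x\oplus K$
\EndFor
\EndFor
\State \textbf{Output:} $S^\out$, the pipage rounding of $x$
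\end{algorithmic}
\end{algorithm}

The vector $y$ records all proposals and provides the smoothing. The vector $x$ records the proposals that are kept. It is dominated by the average of the indicators of $T$ independent sets, so it lies in the matroid polytope.

We call the execution with $h=f$ and exact product sampling the \emph{ideal run}. Within a phase of this run, $y_j,B_j$ denote the values at the start of round $j$, and $q_j,Q_j,A_j,K_j$ the objects computed in that round. The index $J+1$ refers to the end of the phase. Let
\[
V_j=V\setminus\spn(B_j),\qquad q_j^*(a)=\one\{a\in V_j\}\,w_j(g(y_j,a)),
\]
and let $\calA$ be the event that every estimate in the ideal run is within $\gamma c/\Lambda$ of its mean.

\begin{lemma}[Slow growth]\label{lem:growth}
The ideal run has the following properties.
\begin{enumerate}[label=(\roman*)]
\item $\Pr[\calA^c]\le2nTJ\beta$.
\item $q_1,q_1^*\le\beta$ and $q^*_{j+1}\le e^\gamma q^*_j$. On $\calA$, also $e^{-\gamma}q_j^*\le q_j\le e^\gamma q_j^*$.
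\item On $\calA$, $q_{j+1}(a)\le2q_j(a)\one\{a\in V_{j+1}\}$ for $j<J$.
\item $V_{j+1}\cap Q_j=\emptyset$ and $\E\sum_{a\in V_{j+1}}q_j(a)\le k$.
\end{enumerate}
\end{lemma}

\begin{proposition}[Base algorithm]\label{prop:base}
The ideal run satisfies $\E f(S^\out)\ge(\kappa-5\gamma)\OPT-\alpha$.
\end{proposition}

Both statements are proved in Appendix~\ref{app:base}.

\section{Replicable algorithm}\label{sec:main}

From now on, $\ALG$ denotes Algorithm~\ref{alg:main} with \textsc{Sample} implemented by the routine $\CS$ of Proposition~\ref{prop:cs}, with error parameter $\beta$. The law of a call to $\CS$ is within total variation $\beta$ of the requested product law. Two calls with a common seed satisfy
\begin{equation}\label{eq:cs}
\Pr[\CS(q)\ne\CS(q')]\le4\Big(\sum_aH(q(a),q'(a))^2\Big)^{1/2}+\beta.
\end{equation}

\begin{theorem}[General estimators]\label{thm:main}
$\ALG$ runs in time $\mathrm{poly}(n,1/\alpha,1/\rho,1/\eta)$ and makes $\tO(nk^2/\alpha^2)$ value queries in $\tO(1)$ adaptive rounds. Suppose that Assumption~\ref{assm} holds with
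\[
\sigma\le\frac{\rho c}{280\,T^{3/2}J\Lambda}=\widetilde\Theta\Big(\frac{\rho\alpha}{k}\Big).
\]
Then $\Pr[\ALG(\hf;\omega)\ne\ALG(f;\omega)]\le\rho/2$. Moreover, $\ALG$ is $\rho$-replicable and
\[
\E f(\ALG(\hf;\omega))\ge(\kappa-\eta)\OPT-\alpha.
\]
In particular, if $\sigma=O(1/\sqrt N)$, then $N=\tO(k^2/\rho^2\alpha^2)$ samples suffice.
\end{theorem}

\begin{remark}
The theorem also covers deterministic perturbations. Let $f$ be the objective on a dataset, and let $\hf$ be the objective after one record is deleted, with $\|\hf-f\|_\infty=O(1/N)$. Then $\tO(k/\rho\alpha)$ records suffice for a deletion chosen independently of the seed to leave the output unchanged with probability $1-\rho$.
\end{remark}

To prove the theorem, we evaluate $\hf$ along the ideal run, which is independent of $\hf$. Consider one of the $2TJ$ calls in that run. Let $u_a$ be the estimate computed for element $a$, and let $\hu_a$ be the estimate that $\hf$ would give on the same random sets. Put
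\[
r_a=\frac{|\hu_a-u_a|}{u_a^++c},\qquad
D=\begin{cases}\sum_{a\in V_j}q_j(a)r_a^2&\text{for a proposal call,}\\ \sum_{a\in A_j}r_a^2&\text{for a filter call.}\end{cases}
\]

\begin{definition}
The estimator $\hf$ has \emph{effective sensitivity} $\epsilon$ if every call satisfies $\E[\one_\calA D]\le\epsilon^2$ and $\Pr[\max_ar_a>1/\Lambda]\le n\beta$.
\end{definition}

A call can select on the order of $k$ elements, so a term-by-term bound gives $\epsilon$ of order $\sqrt k\,\sigma/c$. Averaging many evaluations removes the factor $\sqrt k$.

\begin{lemma}[Sensitivity]\label{lem:sens}
Under Assumption~\ref{assm} with $\sigma\le c/(4\Lambda J)$, the estimator $\hf$ has effective sensitivity $\sqrt{12T}\,\sigma/c$.
\end{lemma}

The sampler turns this bound into exact agreement.

\begin{lemma}[Replicability]\label{lem:rep}
Suppose $\hf$ has effective sensitivity $\epsilon\le\rho/(80TJ\Lambda)$. Then $\Pr[\ALG(\hf;\omega)\ne\ALG(f;\omega)]\le\rho/2$.
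\end{lemma}

The two lemmas are proved in Section~\ref{sec:proofs}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are $2TJ$ calls, each preceded by at most $2mn$ nonadaptive value queries. Together with Proposition~\ref{prop:cs}, this gives the complexity bounds.

Since $80\sqrt{12}\le280$, Lemmas~\ref{lem:sens} and~\ref{lem:rep} give the bound $\rho/2$. Applying it to both $\hf$ and $\hf'$ proves replicability. The law of $\ALG(f;\omega)$ is within total variation $2TJ\beta\le\rho/2$ of the law of the ideal output, so the law of $\ALG(\hf;\omega)$ is within $\rho\le\gamma$ of it. Every output has value in $[0,\OPT]$. Proposition~\ref{prop:base} therefore gives expected value at least $(\kappa-6\gamma)\OPT-\alpha$.
\end{proof}

\section{Improved rate for averages}\label{sec:avg}

For an average of monotone functions, a small marginal gain also has small variance. Algorithm~\ref{alg:main} responds to relative errors, so it benefits from this without modification.

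\begin{theorem}[Averages]\label{thm:avg}
Let $\hf=\frac1N\sum_if(\cdot\,;\xi_i)$ for i.i.d.\ samples $\xi_i$. Suppose that each $f(\cdot\,;\xi)$ is monotone with values in $[0,1]$, and that $f=\E\hf$ is submodular. Then $\ALG$ is $\rho$-replicable and has expected value at least $(1-1/e-\eta)\OPT-\alpha$ whenever
\[
N\ge\frac{2k(80TJ\Lambda)^2}{\rho^2c}=\widetilde\Theta\Big(\frac{k^2}{\rho^2\alpha}\Big).
\]
\end{theorem}

\begin{proof}
Condition on the ideal run. Each $\hu_a$ is an average of $N$ independent variables in $[0,1]$ with mean $u_a$. Hence $\E r_a^2\le u_a/(N(u_a+c)^2)\le1/(Nc)$, and Bernstein's inequality gives
\[
\Pr[r_a>1/\Lambda]\le2\exp\big(-Nc/(3\Lambda^2)\big)\le\beta.
\]
Now remove the conditioning. Lemma~\ref{lem:growth} gives $\E[\one_\calA\sum_aq_j(a)]\le2k$, and $|A_j|\le k$ always. Thus $\hf$ has effective sensitivity $\sqrt{2k/(Nc)}\le\rho/(80TJ\Lambda)$. We conclude from Lemma~\ref{lem:rep} and Proposition~\ref{prop:base} as in the proof of Theorem~\ref{thm:main}.
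\end{proof}

\section{Correlated sampling from product distributions}\label{sec:cs}

Applying Fact~\ref{fact:cs} to a whole product distribution gives \eqref{eq:cs} in exponential time. This section achieves it in polynomial time.

\begin{proposition}[Product sampler]\label{prop:cs}
Let $\beta\in(0,1)$. There is an algorithm $\CS$ that takes distributions $p=(p_1,\dots,p_n)$ on fixed alphabets of size at most $X$, runs in time $\mathrm{poly}(n,X,1/\beta)$, and has the following properties.
\begin{enumerate}[label=(\roman*)]
\item The law of $\CS(p)$ is within total variation $\beta$ of $p_1\otimes\dots\otimes p_n$.
\item With a common seed, $\Pr[\CS(p)\ne\CS(p')]\le4\big(\sum_iH(p_i,p_i')^2\big)^{1/2}+\beta$ for all $p,p'$.
\end{enumerate}
\end{proposition}

The construction merges weighted populations along a tree, as in divide-and-conquer sequential Monte Carlo \citep{lindsten}. It keeps the populations small by unbiased thinning, in the spirit of priority sampling \citep{dlt}. A sharp thinning threshold would destroy the Hellinger bound. We therefore use the squared-sine profile of \citet{korw}, applied to the logarithm of the weight.

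Let $d=\max\{1,\lceil\log_2n\rceil\}$, and set
\[
L=2\pi\sqrt d,\qquad\beta_0=\beta/6,\qquad\theta=1/\lceil4ne^{2L}/\beta_0^2\rceil,\qquad b=\theta e^L.
\]
Then $b^2\le\theta$ and $4nb\le\beta_0^2$. Let $\psi(s)=\sqrt{2/L}\,\sin(\pi s/L)$ on $[0,L]$, and $\psi=0$ elsewhere. For $w\in(0,\theta]$ and $u\in(0,1)$, define
\[
\Psi(w,u)=\frac wu\,\psi\Big(\ln\frac{w}{\theta u}\Big)^2,\qquad\Psi(0,u)=0.
\]

\begin{lemma}[Smooth thinning]\label{lem:thin}
Let $U$ be uniform on $(0,1)$, and let $w,w'\in[0,\theta]$. Then $\E\Psi(w,U)=w$, $\Psi(w,U)\le b$, $\Pr[\Psi(w,U)>0]\le w/\theta$, and
\[
\E\Big(\sqrt{\Psi(w,U)}-\sqrt{\Psi(w',U)}\Big)^2\le\Big(1+\frac1d\Big)\big(\sqrt w-\sqrt{w'}\big)^2.
\]
\end{lemma}

Algorithm~\ref{alg:cs} needs uniform variables indexed by exponentially many labels, but only pairwise independence is used. We encode the labels at a node as bit strings $z$ of a common polynomial length, and set $U(z)=(\omega_0+\sum_iz_i\omega_i)\bmod1$ for independent uniform $\omega_i$. These variables are uniform and pairwise independent. Each node, and the final hashing step, has its own independent family.

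\begin{algorithm}[t]
\caption{The sampler $\CS$}\label{alg:cs}
\begin{algorithmic}[1]
\State Pad the input with one-letter alphabets, and place it on the leaves of a binary tree of depth $d$
\State At leaf $i$, give weight $W_i(x,\ell)=\theta p_i(x)$ to each label $(x,\ell)$, for letters $x$ and $\ell\in[1/\theta]$
\For{each internal node $\nu$, bottom up, with children $\nu_1,\nu_2$}
\For{all labels $z_1$ of $\nu_1$ and $z_2$ of $\nu_2$ that have positive weight}
\State $W_\nu(z_1,z_2)\gets\Psi\big(W_{\nu_1}(z_1)W_{\nu_2}(z_2),\,U_\nu(z_1,z_2)\big)$ \Comment{other pairs have weight $0$}
\EndFor
\EndFor
\State Let $\pi$ be the normalized root weights, or a fixed point mass if all weights vanish
\State Hash root labels pairwise independently into $M=\lceil9/(\theta^2\beta_0^3)\rceil$ buckets
\State Draw a bucket from the image of $\pi$ using Fact~\ref{fact:cs}
\State \textbf{Output:} the letters of the first label in that bucket that has positive mass under $\pi$
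\end{algorithmic}
\end{algorithm}

\begin{remark}
The sampler also applies to estimating the mean of a distribution on $[0,1]^n$ within $\alpha$ in $\ell_\infty$. Replace each coordinate $u$ of the empirical mean by the distribution that gives mass $\cos^2(\pi(u-z)/\alpha)$ to each $z\in\frac\alpha2\mathbb Z$ with $|u-z|\le\alpha/2$, and apply $\CS$. This map is $(\pi/\alpha)$-Lipschitz for $H$, so two runs disagree with probability at most $(4\pi/\alpha)\sqrt{n/(2N)}+\beta$. Hence $O(n/\rho^2\alpha^2)$ samples suffice in polynomial time. \citet{hikly} obtain this rate, up to logarithms, with an inefficient algorithm.
\end{remark}

\section{Lower bounds}\label{sec:lower}

Quadratic costs of replicability were established for other problems by \citet{bun} and \citet{hikly}. Here we need a bound that survives a constant approximation ratio and is tight in all three parameters. Our proof uses integration by parts against a Beta prior, as in the fingerprinting argument of \citet{su}.

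\begin{theorem}[Lower bounds]\label{thm:lower}
Let $n=36k$, $\alpha\le1/1440$ and $\rho\le1/200$. Consider $\rho$-replicable algorithms for the constraint $|S|\le k$ that guarantee expected value at least $\OPT/4-\alpha$.
\begin{enumerate}[label=(\roman*)]
\item If the algorithm works for all averages of $N$ i.i.d.\ monotone modular functions with values in $[0,1]$, then $N=\Omega(k^2/\rho^2\alpha)$. This holds even if it sees the samples.
\item If it works for all pairs $(f,\hf)$ that satisfy Assumption~\ref{assm}, then $\sigma=O(\rho\alpha/k)$.
\end{enumerate}
\end{theorem}

Since $\kappa-\eta\ge1/4$, these bounds apply to the guarantees of Theorems~\ref{thm:main} and~\ref{thm:avg}.

\section{Proofs}\label{sec:proofs}

\subsection{Proofs from Section~\ref{sec:main}}

\begin{proof}[Proof of Lemma~\ref{lem:sens}]
Let $\Delta=\hf-f$, which is independent of the ideal run. By linearity, $\hu_a-u_a$ is the estimator $\tg_\Delta$ at the relevant point, and $r_a\le|\tg_\Delta|/c$.

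Given the random sets, $\tg_\Delta/2$ is an average of $2m$ variables of the form $\pm\Delta(S)$. Jensen's inequality gives $\E\exp(\tg_\Delta^2/4\sigma^2)\le2$. Thus
\[
\Pr[r_a>1/\Lambda]\le2\exp\big(-c^2/(4\Lambda^2\sigma^2)\big)\le2e^{-4J^2}\le\beta,
\]
and a union bound gives the tail condition.

We turn to the bound on $D$. For fixed $y$ and $a$, the summands in \eqref{eq:estimator} are i.i.d.\ given $\Delta$, and each has second moment at most $4\sigma^2$. Hence
\begin{equation}\label{eq:mc}
\E\,\tg_\Delta(y,a)^2\le\E\,g_\Delta(y,a)^2+4\sigma^2/m.
\end{equation}

Next fix $y$ and $Q$. We can write $R=R(y\oplus Q)$ as $R(y)\cup\{a\in Q:\zeta_a=1\}$, where the $\zeta_a$ are independent Bernoulli$(\lambda)$ variables. The variables $\chi_a=(\zeta_a-\lambda)/\sqrt{\lambda(1-\lambda)}$ are orthonormal, and
\[
\E[\Delta(R)\chi_a\mid\Delta]=\sqrt{\lambda(1-\lambda)}\;g_\Delta(y\oplus(Q-a),a).
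\]
Applying Bessel's inequality and then averaging over $\Delta$, we get
\begin{equation}\label{eq:bessel}
\E\sum_{a\in Q}g_\Delta(y\oplus(Q-a),a)^2\le\frac{\E\Delta(R)^2}{\lambda(1-\lambda)}\le2T\sigma^2.
\end{equation}

\emph{Filter calls.} We have $A_j\subseteq Q_j$ and $|A_j|\le k\le m$. So \eqref{eq:mc} and \eqref{eq:bessel} give $c^2\E D\le(2T+4)\sigma^2$.

\emph{Proposal calls.} In the first round of a phase $q_1\le\beta$, so $c^2\E D\le4n\beta\sigma^2\le4\sigma^2$. Now consider round $j+1$. Given $y_j$ and $q_j$, the variable $G_a:=g_\Delta(y_j\oplus(Q_j-a),a)$ is independent of the event $a\in Q_j$. Therefore
\[
\E\sum_{a\in V}q_j(a)G_a^2=\E\sum_{a\in Q_j}G_a^2\le2T\sigma^2.
\]
If $a\in V_{j+1}$, then $a\notin Q_j$, and so $G_a=g_\Delta(y_{j+1},a)$. We use Lemma~\ref{lem:growth}(iii), then \eqref{eq:mc} conditionally on the run up to the end of round $j$, and then Lemma~\ref{lem:growth}(iv):
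\[
c^2\E[\one_\calA D]\le2\,\E\sum_{a\in V_{j+1}}q_j(a)\,\tg_\Delta(y_{j+1},a)^2\le2\Big(2T\sigma^2+\frac{4k\sigma^2}m\Big)\le12T\sigma^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rep}]
We first show that if $r=|\hu-u|/(u^++c)\le1/\Lambda$, then
\begin{equation}\label{eq:hell}
H(w_j(u),w_j(\hu))^2\le6\Lambda^2w_j(u)r^2,\qquad H(v(u),v(\hu))^2\le6\Lambda^2r^2.
\end{equation}
Write $w=w_j(u)$ and $w'=w_j(\hu)$. The ratio $(\hu^++c)/(u^++c)$ is within $r$ of $1$, so $w'\le ew$ and $|\ln(w'/w)|\le2\Lambda r$. It follows that $|\sqrt w-\sqrt{w'}|\le\sqrt{ew}\,\Lambda r$. Since $w,w'\le1/2$, we also have $|\sqrt{1-w}-\sqrt{1-w'}|\le|\sqrt w-\sqrt{w'}|$. This proves the first bound.

For the second, if $u\ge3c$ then $\hu\ge c$, and both probabilities equal $1$. Otherwise $|\hu-u|\le4cr$. The map $u\mapsto(\sqrt{v(u)},\sqrt{1-v(u)})$ is $\pi/(2c)$-Lipschitz, so $H\le2\pi r$. This suffices because $\Lambda\ge3$.

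Now follow the run $\ALG(f;\omega)$. At each call, define the \emph{shadow input} as the probabilities that $\hf$ would give from the same state and the same random sets. If the runs on $f$ and $\hf$ have different outputs, some call is the first to return different sets. At that call, the run on $\hf$ uses exactly the shadow input. It is therefore enough to sum, over all calls, the probability that $\CS$ returns different sets on the actual and shadow inputs.

Both inputs are independent of the seed of the call. So this probability is at most $\E\Phi$, where $\Phi$ is the minimum of $1$ and the right side of \eqref{eq:cs}. The transcript of $\ALG(f;\omega)$ is within total variation $2TJ\beta$ of the ideal transcript, and both are independent of $\hf$. Hence we may evaluate $\E\Phi$ in the ideal run at a cost of $2TJ\beta$. There, \eqref{eq:hell} gives $\Phi\le10\Lambda\sqrt D+\beta$ unless some $r_a$ exceeds $1/\Lambda$. Each call thus contributes at most
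\[
10\Lambda\epsilon+\beta+n\beta+\Pr[\calA^c]+2TJ\beta\le10\Lambda\epsilon+6nTJ\beta.
\]
Summing over the $2TJ$ calls gives $20TJ\Lambda\epsilon+12nT^2J^2\beta\le\rho/2$.
\end{proof}

\subsection{Proofs from Section~\ref{sec:cs}}

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
We have $\int\psi^2=1$ and $\int(\psi')^2=\pi^2/L^2=1/(4d)$. For $w>0$, substitute $s=\ln(w/\theta u)$. As $u$ ranges over $(0,1)$, the variable $s$ covers $(0,\infty)$, because $w\le\theta$. Hence $\E\Psi(w,U)=w\int\psi^2=w$. A positive value of $\Psi$ requires $\theta<w/u<\theta e^L$. Together with $\psi^2\le1$, this gives the next two claims.

The last claim follows from the first if $ww'=0$. Otherwise let $t=\ln(w/w')$. The same substitution gives
\[
\E\sqrt{\Psi(w,U)\Psi(w',U)}=\sqrt{ww'}\int\psi(s)\psi(s-t)\,ds.
\]
The expectation we must bound therefore equals
\[
(\sqrt w-\sqrt{w'})^2+\sqrt{ww'}\int\big(\psi(s)-\psi(s-t)\big)^2ds\;\le\;(\sqrt w-\sqrt{w'})^2+\frac{\sqrt{ww'}\,t^2}{4d}.
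\]
Finally, $(\sqrt w-\sqrt{w'})^2=4\sqrt{ww'}\sinh^2(t/4)\ge\sqrt{ww'}\,t^2/4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cs}]
By induction all weights are at most $b$. Every product passed to $\Psi$ is then at most $b^2\le\theta$, so Lemma~\ref{lem:thin} applies. Sibling subtrees use independent randomness, and thinning is unbiased. By induction, the expected total weight of the labels at a node that spell a given string is the product probability of that string. In particular, the total weight $Z_\nu$ at a node has mean $1$.

\emph{Total weight.} Given the children of $\nu$, pairwise independence shows that $Z_\nu$ has variance at most $bZ_{\nu_1}Z_{\nu_2}$. Thus
\[
\E Z_\nu^2\le\E Z_{\nu_1}^2\,\E Z_{\nu_2}^2+b\le(1+b)\,\E Z_{\nu_1}^2\,\E Z_{\nu_2}^2.
\]
The leaves have total weight $1$, and there are fewer than $2n$ internal nodes. So the total weight $Z$ at the root has variance at most $e^{2nb}-1\le4nb\le\beta_0^2$. Writing $W$ for the root weights, we obtain
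\begin{equation}\label{eq:norm}
\E\|\pi-W\|_1=\E|Z-1|\le\beta_0.
\end{equation}

\emph{Sensitivity.} Primes will refer to the run on $p'$. Let $h_\nu=\E\|\sqrt{W_\nu}-\sqrt{W_\nu'}\|_2^2$, so that $\E\langle\sqrt{W_\nu},\sqrt{W'_\nu}\rangle=1-h_\nu/2$. At leaf $i$ we have $h_i=H(p_i,p_i')^2$. At an internal node, the corresponding quantity for the product weights before thinning is
\[
2-2(1-h_{\nu_1}/2)(1-h_{\nu_2}/2)\le h_{\nu_1}+h_{\nu_2}.
\]
Applying Lemma~\ref{lem:thin} to each label gives $h_\nu\le(1+1/d)(h_{\nu_1}+h_{\nu_2})$. Hence $h_{\mathrm{root}}\le e\sum_iH(p_i,p_i')^2$. By Cauchy--Schwarz, $\E\|W-W'\|_1\le2\sqrt{h_{\mathrm{root}}}$. Combining this with \eqref{eq:norm},
\begin{equation}\label{eq:pi}
\E\|\pi-\pi'\|_1\le4\Big(\sum_iH(p_i,p_i')^2\Big)^{1/2}+2\beta_0.
\end{equation}

\emph{Hashing and time.} By Lemma~\ref{lem:thin}, an internal node has at most $1/\theta$ labels of positive weight in expectation. So the union of the supports of $\pi$ and $\pi'$ has size at most $3/(\theta\beta_0)$, except with probability $\beta_0$. By the choice of $M$, the hash is injective on this union except with total probability $2\beta_0$.

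By independence of siblings, the algorithm examines at most $2n(X/\theta)^2$ pairs in expectation. We stop it, with a fixed output, if it examines $1/\beta_0$ times that many. This happens with probability at most $\beta_0$. Since $1/\theta=\mathrm{poly}(n,1/\beta)$, the running time is now polynomial in the worst case.

Ignoring the cutoff, and given an injective hash, the selected label has law $\pi$. So \eqref{eq:norm} proves (i) with error at most $4\beta_0$. Similarly, Fact~\ref{fact:cs} and \eqref{eq:pi} prove (ii) with additive term $6\beta_0=\beta$.
\end{proof}

\subsection{Proofs from Section~\ref{sec:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) Let $s=720\alpha\le1/2$ and $\mu\in(0,1)^V$. For each $a\in V$, a sample equals the function $S\mapsto\one\{a\in S\}$ with probability $s\mu_a/n$. With the remaining probability it is the zero function. Thus $f(S)=\frac sn\sum_{a\in S}\mu_a$.

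Draw the $\mu_a$ independently as ninth powers of uniform variables. Their density is $\frac19z^{-8/9}$, their mean is $1/10$, and the maximum of $36$ of them has mean $4/5$. Splitting $V$ into $k$ groups of size $36$ shows that $\E\,\OPT\ge\frac sn\cdot\frac{4k}5$. Let $\Gamma(S)=\sum_{a\in S}(\mu_a-1/10)$, which lies in $[-k/10,9k/10]$ for feasible $S$. The utility guarantee implies
\[
\E\,\Gamma(S^\out)\ge\frac k5-\frac{\alpha n}s-\frac k{10}=\frac k{20}.
\]

For a fixed seed, let $P_S(\mu)$ be the probability over the samples that the output is $S$. This is a polynomial in $\mu$. Let $\delta=1-\max_SP_S(\mu)$. Since $\sum_SP_S^2\le\max_SP_S$, replicability gives $\E\delta\le\rho$.

Let $\varphi(z)=\min\{1,(4z-2)^+\}$. At most one set has $\varphi(P_S)>0$. We claim that
\[
\sum_S\varphi(P_S)\Gamma(S)\ge\sum_SP_S\Gamma(S)-4\delta k.
\]
If $\delta\le1/4$, the left side is the value of $\Gamma$ at the most likely output, which is within $\delta k$ of the mean. Otherwise both sums lie in an interval of length $k\le4\delta k$. This proves the claim, and so $\E\sum_S\varphi(P_S)\Gamma(S)\ge0.03k$.

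Integration by parts gives $\E[(\mu_a-\frac1{10})G(\mu_a)]=\E[\frac9{10}\mu_a(1-\mu_a)G'(\mu_a)]$ for every Lipschitz function $G$. Define the vector $t^S$ by $t_a^S=\frac9{10}\mu_a(1-\mu_a)\one\{a\in S\}$. Then
\begin{equation}\label{eq:stein}
0.03k\le4\,\E\sum_S\one\{1/2<P_S<3/4\}\,\langle t^S,\nabla P_S(\mu)\rangle.
\end{equation}
The Fisher information of one sample in the direction $t^S$ is
\[
\frac sn\sum_{a\in S}\frac{(t^S_a)^2}{\mu_a}+\frac{(\frac sn\sum_at_a^S)^2}{1-\frac sn\sum_a\mu_a}\le\frac{sk}n+2\Big(\frac{sk}n\Big)^2\le\frac s{18}.
\]
The derivative $\langle t^S,\nabla P_S\rangle$ is the expectation of $\one\{S^\out=S\}$ times the score of the $N$ samples in that direction. By Cauchy--Schwarz it is at most $\sqrt{Ns/18}$. The sum in \eqref{eq:stein} has at most one nonzero term, and has none unless $\delta>1/4$. That event has probability at most $4\rho$. Therefore
\begin{equation}\label{eq:lb}
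0.03k\le16\rho\sqrt{Ns/18},
\end{equation}
which proves (i).

(ii) Take the construction above with $s=1/2$, and multiply all functions by $1440\alpha\le1$. By Hoeffding's inequality, the average of $N$ samples satisfies Assumption~\ref{assm} when $N=\lceil C\alpha^2/\sigma^2\rceil$, for an absolute constant $C$. Undoing the scaling gives an algorithm with additive error $1/1440$ for the instances in (i), so \eqref{eq:lb} holds with $s=1/2$. Since $\rho\le1/200$, this rules out $N=1$. Hence $2C\alpha^2/\sigma^2\ge N=\Omega(k^2/\rho^2)$.
\end{proof}

\section{Discussion}

We determined the sample complexity of replicable submodular maximization over a matroid, up to logarithmic factors, for sub-Gaussian estimators and for averages of monotone functions. In both cases the optimal rate is attained in polynomial time. As in \citet{klt}, the savings in data are paid for by additional computation on the same data.

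Several questions remain. Our sample bounds grow polynomially in $1/\eta$, so they do not cover the exact ratio $1-1/e$. For non-monotone objectives, ratios above $1/e$ are known without replicability. For averages of such functions, our bounds leave a gap between $1/\alpha$ and $1/\alpha^2$. Finally, the running time of the sampler is a large polynomial, and a practical algorithm would need a much faster one.

\appendix

\section{Analysis of the base algorithm}\label{app:base}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
(i) There are at most $2nTJ$ estimates. Given the past, each is an average of $m$ independent variables in $[-1,1]$. By Hoeffding's inequality, each fails with probability at most $\beta$.

(ii) For $u\le1$ we have $w_1(u)\le2^{-\Lambda}\le\beta$. The function $w_j$ is a nondecreasing function of $u^+$, and $w_{j+1}\le e^\gamma w_j$. The sets $V_j$ shrink, and $g(y_j,a)^+$ is nonincreasing in $j$ by Fact~\ref{fact:multi}(i). Hence $q_{j+1}^*\le e^\gamma q_j^*$. The last claim holds because $\ln w_j$ is $(\Lambda/c)$-Lipschitz.

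(iii) This follows from (ii) and $e^{3\gamma}\le2$.

(iv) Every element of $Q_j$ is either added to $B$ or already spanned when it is scanned. This gives the first claim. Call $a$ \emph{free} if it is not spanned by $B_j$ together with the elements of $Q_j$ that precede it. Given $B_j$ and $q_j$, this event is independent of $a\in Q_j$. Every element of $V_{j+1}$ is free, so
\[
\E\sum_{a\in V_{j+1}}q_j(a)\le\E\sum_aq_j(a)\one\{a\text{ free}\}=\E|A_j|\le k.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:base}]
For phase $t$, let $Y_t=\sum_{j=1}^J\tau_j|Q_j|$. Define $G_t=f(\emptyset)+e^\gamma\lambda\sum_{t'\le t}Y_{t'}$. We show that $G_T$ is large, and then that $F(x)$ is nearly as large in expectation.

\paragraph{Step 1: available elements have small gains.}
Let $\calE$ be the event that $\calA$ holds and that, in every phase,
\begin{equation}\label{eq:light}
g(y_j,a)\le e^\gamma\tau_j\qquad\text{for all }j\le J+1\text{ and }a\in V_j.
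\end{equation}
For $j\le\Lambda$ the right side exceeds $1$, so the inequality is trivial. Suppose that $\calA$ holds and \eqref{eq:light} fails for some $j>\Lambda$. Then for each $i\in\{j-\Lambda,\dots,j-1\}$ we have $g(y_i,a)>e^\gamma\tau_j\ge\tau_i$, and hence $q_i(a)=1/2$. Yet $a\notin Q_i$, because $a\in V_j$. For a fixed phase, index and element, this has probability at most $2^{-\Lambda}\le\beta$. Therefore $\Pr[\calE^c]\le3nTJ\beta$.

\paragraph{Step 2: a lower bound on $G_T$.}
Assume $\calE$, and let $y^t$ be the value of $y$ after phase $t$. By Fact~\ref{fact:multi}(ii) and \eqref{eq:light}, round $j$ increases $F(y)$ by at most $e^\gamma\lambda\tau_j|Q_j|$. Thus $F(y^t)\le G_t$.

Let $O$ be an optimal set. For $o\in O$, let $j(o)$ be the last $j\le J+1$ for which $o\in V_j$ in phase $t$. Then $g(y^t,o)\le e^\gamma\tau_{j(o)}$. For $j\le J$, the elements with $j(o)\le j$ form an independent subset of $\spn(B_{j+1})$, so there are at most $\sum_{i\le j}|Q_i|$ of them. The elements with $j(o)\le J$ can therefore be matched to distinct proposals, each made no later than round $j(o)$. Since the thresholds decrease and $\tau_{J+1}\le c$,
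\[
\sum_{o\in O}g(y^t,o)\le e^\gamma Y_t+2kc.
\]

An element is proposed at most once per phase, so $\|y^t\|_\infty\le1-(1-\lambda)^t$. Let $\kappa_t=1$ in the monotone case and $\kappa_t=(1-\lambda)^t$ otherwise. Monotonicity or Fact~\ref{fact:multi}(iii), followed by Fact~\ref{fact:multi}(ii), gives
\[
\kappa_t\OPT\le\E f(R(y^t)\cup O)\le G_t+\frac{G_t-G_{t-1}}\lambda+2kc.
\]
Unrolling this recursion from $G_0\ge0$, we obtain
\[
G_T\ge\OPT\sum_{t=1}^T\lambda(1+\lambda)^{-(T-t+1)}\kappa_t-2kc.
\]
In the monotone case the sum equals $1-(1+\lambda)^{-T}\ge1-1/e-\lambda$. Otherwise it is at least $(1-\lambda)^{T+1}\ge1/e-\lambda$. Since $G_T\ge0$ always and $\Pr[\calE^c]\le kc$,
\begin{equation}\label{eq:GT}
\E G_T\ge(\kappa-\gamma)\OPT-3kc.
\end{equation}

\paragraph{Step 3: few proposals are wasted.}
Fix a phase, and let $\ell_j(a)=g(y_j\oplus(Q_j-a),a)$. Call $a$ \emph{stale} in round $j$ if it is not free, or if $\ell_j(a)^++c<e^{-\gamma}\tau_j$. Let $Y_t'$ be the part of $Y_t$ contributed by stale proposals. Given the past and $q_j$, staleness of $a$ depends only on $Q_j-a$. Hence
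\[
\E Y_t'=\E\sum_{j,a}\tau_jq_j(a)\one\{a\text{ stale in round }j\}.
\]
If $a$ is stale, then either $q_{j+1}^*(a)=0$ or $q^*_{j+1}(a)\le(e^{-\gamma}\tau_j/\tau_{j+1})^\Lambda\le e^\gamma\beta$. Together with Lemma~\ref{lem:growth}(ii), this shows that in all cases
\[
q_j^*(a)\one\{a\text{ stale in round }j\}\le q_j^*(a)-e^{-\gamma}q_{j+1}^*(a)+\beta.
\]
Multiply by $\tau_j$ and sum over $j\le J$. Using $\tau_{j+1}\le\tau_j\le4$ and $q_1^*\le\beta$, we get
\[
\sum_j\tau_jq_j^*(a)\one\{a\text{ stale in round }j\}\le\gamma\sum_j\tau_jq_j^*(a)+8J\beta.
\]
On $\calA$, we may replace $q^*$ by $q$ on both sides if we double the right side. Off $\calA$, we use $\sum_{j,a}\tau_jq_j(a)\le2nJ$. Summing over $a$ and taking expectations gives
\begin{equation}\label{eq:stale}
\E Y_t'\le2\gamma\,\E Y_t+20n^2TJ^2\beta.
\end{equation}

\paragraph{Step 4: the value of $x$.}
Assume $\calA$, and add the elements of $K_j$ to $x$ one at a time. Adding $a$ at a point $x'$ increases $F$ by $\lambda g(x',a)$. We have $x'\le y_j\oplus(Q_j-a)$, and the coordinates of $y$ never exceed $3/4$. Fact~\ref{fact:multi}(i) then gives $g(x',a)\ge\min\{\ell_j(a),4\ell_j(a)\}$.

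If $a\in K_j$, its estimate was positive. So $\ell_j(a)\ge-c/4$, and $g(x',a)\ge\ell_j(a)^+-c$. If $a\in A_j\setminus K_j$, its estimate was below $c$, and so $\ell_j(a)^+\le2c$. In either case, $a\in A_j$ contributes at least $\lambda(\ell_j(a)^+-2c)$ to $F(x)$.

Every proposal that is not stale belongs to $A_j$ and has $\ell_j(a)^+\ge e^{-\gamma}\tau_j-c$. The sets $A_j$ of one phase contain at most $k$ elements in total. Thus, on $\calA$, the final $x$ satisfies
\[
F(x)\ge f(\emptyset)+e^{-\gamma}\lambda\sum_{t=1}^T(Y_t-Y_t')-3kc.
\]
The right side never exceeds $1+4k\le5n$, so the complement of $\calA$ costs at most $10n^2TJ\beta$ in expectation. Using \eqref{eq:stale}, the bound $30n^2TJ^2\beta\le kc$, and then \eqref{eq:GT}, we conclude that
\[
\E F(x)\ge e^{-2\gamma}(1-2\gamma)\,\E G_T-4kc\ge(\kappa-5\gamma)\OPT-7kc.
\]
Since $7kc=\alpha$, Fact~\ref{fact:multi}(iv) completes the proof.
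\end{proof}

\end{document}
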